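# Over-Parametrized Matrix Factorization at the Threshold of Tightness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum-norm interpolation of $m$ linear measurements by a matrix $UU^\top$, with $U\in\mathbb R^{d\times p}$. Eftekhari stated that the gradient flow of Fletcher's merit function solves this problem from a rank-deficient and nearly feasible start, whenever the convex relaxation is tight and the feasible set is regular. A $2\times2$ example shows that this cannot hold for all data.

We prove a stronger conclusion for noisy low-rank sensing with Gaussian measurements. Let $r$ be the smallest width at which the relaxation is tight. For $p\ge(1+\epsilon)r$ there are no spurious second-order stationary points. With a large enough penalty, the flow converges exponentially fast to a global minimizer from a generic start, which may have full rank and lie far from the feasible set. The same holds for Eftekhari's heuristic discretization. We also determine $r$ to first order. It has order $m^{3/5}d^{-1/5}$, below the Barvinok–Pataki width $\sqrt{2m}$ required by earlier guarantees.

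**Index Terms.** Burer–Monteiro factorization, over-parametrization, interpolation, merit function, Kac–Rice formula.

## I. Introduction

Given a linear operator $\mathcal A$ on symmetric matrices and a vector $b\in\mathbb R^m$, consider
$$\min_{U\in\mathbb R^{d\times p}}\|U\|_F^2\quad\text{subject to}\quad\mathcal A(UU^\top)=b.\tag{factor}$$
This is the factorized form of trace minimization, and a simple model of a network that fits its data exactly under weight decay.

**In a nutshell.** For Gaussian measurements, the flow proposed in [1] finds the solution of the convex relaxation as soon as $U$ has slightly more columns than are needed to represent that solution.

### A. Interpolation and Over-Parametrization

When $b$ is noisy, an interpolating matrix must fit the noise too, so its rank exceeds that of the signal. Counting parameters shows that feasibility requires $p\gtrsim m/d$. Restricted isometry is unavailable in this regime. General landscape theorems begin only at $p\approx\sqrt{2m}$. The threshold found here lies between these two scales.

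### B. Scope and Contributions

The main theorem of [1] asserts almost sure convergence to a global minimizer under four hypotheses: tightness, a manifold assumption, rank deficiency of the initialization, and its proximity to the feasible set. Example 7 satisfies all four and violates the conclusion. Some hypothesis on the data must therefore be added. We take Gaussian data, as in the numerical example of [1].

**Theorem 1 (Simplified main result, Theorems 10 and 13).** *Let $b$ consist of $m$ noisy Gaussian measurements of a matrix of rank $k\le\rho m/d$, where $\rho<1$ and $d\le m\ll d^2$. With high probability, the relaxation is tight exactly when $p\ge r$, where*
$$r=(1+o(1))\,c_*\,m_*^{3/5}d^{-1/5},\qquad c_*=\tfrac52\big(\tfrac4{15\pi}\big)^{2/5}\approx0.932,$$
*for a deterministic $m_*\in[m-kd,m]$. For $p\ge(1+\epsilon)r$, every second-order stationary point is a global minimizer. For these widths and a sufficiently large penalty, the flow and its small-step discretization converge geometrically to a global minimizer from a generic initialization.*

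Thus, in this model, three of the four hypotheses disappear, and tightness is needed only with a margin $1+\epsilon$. The rate $1/t$ mentioned in [1] becomes exponential. The theorem also addresses both closing questions of [1]: whether its Algorithm 1 converges, and why it succeeds for generic operators and initializations.

**Technical novelty.** The difficulty is to exclude full-rank stationary points. Their expected number is a product of exponentially large factors that nearly cancel, and the outcome is decided at the much smaller scale $e^{p^2}$. We add a multiple of $UU^\top$ to the dual certificate. This makes the cancellation explicit and turns the count into a probability about the spectral edge of one spiked Gaussian matrix.

### C. Approach and Organization of the Paper

Sections III and IV fix the setting. Sections V–VII describe the feasible set and the stationary points. Sections VIII–X treat the merit function, its flow and the discretization. The appendices prove the landscape result, Proposition 6.

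## II. Related Work

Rank-deficient second-order points are globally optimal [2], [3]. For generic data, no spurious second-order points exist when $p(p+1)/2>m$ [3], [4]. To our knowledge, this was the best available guarantee for (factor) with noisy Gaussian data. Below that width, failure occurs on sets of data of positive measure [5]. For special data it occurs above that width as well [6]. Smaller widths are covered under restricted isometry, see [7].

The rank of random semidefinite programs was studied in [8]. Esfandiari and Hajiaghayi [9] recently showed that the Max-Cut relaxation with Gaussian cost has solution rank $(c_*+o(1))d^{2/5}$. The constant $c_*$ and its origin at the spectral edge thus appear there, for a different problem and with no claim about stationary points. For a penalized loss and $m\asymp d^2$, Martin, Biroli and Bach [10] predict, by non-rigorous methods, a width below $d$ from which gradient flow converges globally.

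Several of our tools have precedents.

- Absorbing a Kac–Rice determinant into the density of a larger Gaussian matrix goes back to [11]. See [12] for Kac–Rice bounds on empirical risks.
- The link between matrix sensing and matrix denoising appears in [13].
- Lemma 15 is in the spirit of the Grothendieck-type inequality of [14].
- Estimate (13) is a Gaussian case of the kind of local law proved in [15].
- Fletcher's function is analyzed in [16], and serves as a Lyapunov function for related iterations in [17].
- Lemma 9 follows the Hessian argument of [18].

## III. Nonconvex Problem and Convex Relaxation

Let $\mathcal A(X)=(\langle A_i,X\rangle)_{i\le m}$ with symmetric $A_i$, so that $\mathcal A^*(y)=\sum_iy_iA_i$. Following [1], set
$$f(U)=\tfrac12\|U\|_F^2,\qquad g(U)=\tfrac12(\mathcal A(UU^\top)-b),\qquad G=\tfrac12\|g\|^2,\qquad\mathcal M_b=\{g=0\}.$$
We omit the inactive bound $\|U\|\le\xi$ of [1]. The relaxation of (factor) is
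$$\min\operatorname{tr}X\quad\text{subject to}\quad\mathcal A(X)=b,\quad X\succeq0.\tag{SDP}$$

## IV. Target

Throughout, $W$ is a GOE matrix, with density $\varphi(W)\propto e^{-d\|W\|_F^2/4}$. Its limiting spectral law is the semicircle law $\mathrm{sc}$ on $[-2,2]$. Eigenvalues are written $\mu_1\ge\dots\ge\mu_d$. Fix $\epsilon\in(0,0.1)$, $\rho<1$ and $B<\infty$.

**Assumption 2 (Gaussian measurements).** The $A_i$ are independent copies of $W$, and $b=\mathcal A(X^\natural)+\sigma e$ with $\sigma>0$ and independent $e\sim N(0,\frac2dI_m)$. The symmetric matrix $X^\natural$ is deterministic, has rank $k\le\rho m/d$, and satisfies $\|X^\natural\|_F\le d^B\sigma$. Finally, $d\le m\le c_0d^2$ for a sufficiently small $c_0=c_0(\epsilon,\rho,B)>0$.

By rotation and scaling, the case $X^\natural=0$ covers every $b\ne0$ independent of $\mathcal A$.

**Target 3.** Solve (factor) at every width that exceeds the threshold of tightness by a factor $1+\epsilon$.

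"With high probability" means with probability at least $1-\exp(-d^{1/6})$. A term $o(1)$ tends to zero uniformly as $m/d^2\to0$, which forces $d\to\infty$.

We use two standard facts about dynamics.

- **Convergence** [19]. A gradient trajectory of an analytic function $h$ that stays in a compact subset of its domain converges to a critical point. A sequence in such a subset converges if $h(U_j)-h(U_{j+1})\ge c\|\nabla h(U_j)\|\|U_{j+1}-U_j\|$ and $h$ decreases strictly at every nonzero step.
- **Avoidance** [20]. For a smooth flow or a smooth local diffeomorphism, the initial points that converge to linearly unstable equilibria form a Lebesgue-null set.

## V. Nonconvex Geometry

The manifold assumption of [1] holds automatically here. Let $\mathcal U$ be the set of $U_0$ whose trajectory under $-\nabla G$ converges to a point of $\mathcal M_b$, with $\mathrm Dg$ onto along the way.

**Lemma 4 (Feasible set).** *With high probability:*

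1. *At every width, $\mathrm Dg(U)$ is onto if $g(U)=0$, and also if $U\neq0$ and $\mathcal A(UU^\top)=0$.*
2. *For $4m/d\le p\le d$, the set $\mathcal U$ is open, contains $\mathcal M_b$ and has full measure. Trajectories from a compact subset of $\mathcal U$ converge uniformly.*

*Proof.* The data $(\mathcal A,b)$ have a density, and $\mathcal A\mapsto\mathcal A(UU^\top)$ is onto for $U\ne0$. Parametric transversality gives the first claim.

Transversality also applies to the pairs $(U,y)$ with $U$ of full rank, $\|y\|=1$ and $\mathcal A^*(y)U=0$. They form a manifold of dimension $m-1+p(p-1)/2\le pd-2$. The flow $\dot U=-\mathcal A^*(g)U$ preserves rank. Hence $\mathrm Dg$ is onto along almost every trajectory.

Wherever $\sigma_{\min}(\mathrm Dg)\ge c$, the flow satisfies
$$-\tfrac{d}{dt}\|g\|\ge c\|\dot U\|_F.\tag{1}$$
By the first claim and homogeneity, this applies outside a large ball in each sublevel set of $G$. Trajectories are therefore bounded, and they converge. Inequality (1) also applies near each point of $\mathcal M_b$, which gives openness and uniformity.

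It remains to exclude infeasible limits. On $\ker\mathrm Dg$, the Hessian of $G$ is $\langle\Delta,\mathcal A^*(g)\Delta\rangle$. If $g\ne0$, then $\mathcal A^*(g)$ has at least $d/3$ negative eigenvalues, by (9) in Appendix B. Since $pd/3>m$, every infeasible critical point is unstable, and avoidance applies. ∎

## VI. Local Optimality

Where $\mathrm Dg$ is onto, define
$$\lambda(U)=(\mathrm Dg(U)^*)^\dagger[U],\qquad S(U)=I-\mathcal A^*(\lambda(U)).$$
Then $S(U)U$ is the projection of $\nabla f(U)=U$ onto $\ker\mathrm Dg(U)$. A feasible $U$ is a *first-order stationary point* (FOSP) if $SU=0$. It is a *second-order stationary point* (SOSP) if, in addition, $\langle\Delta,S\Delta\rangle\ge0$ whenever $\mathcal A(\Delta U^\top)=0$. By Lemma 4, every minimizer is an SOSP.

## VII. Global Optimality

**Proposition 5 (Rank-deficient SOSPs [2], [3]).** *If $U$ is an SOSP of rank less than $p$, then $S\succeq0$ and $UU^\top$ solves (SDP).*

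Indeed, it suffices to test $\Delta=wz^\top$ with $Uz=0$ and apply weak duality.

To treat full-rank points, we first define $m_*$ through a denoising problem. Let $\delta_0=(m/d^2)^{2/5}$. For $s\ge0$, put
$$M_s=W+sX^\natural,\qquad E_s=(M_s-(2+\delta_0)I)_+-sX^\natural,\qquad\mathcal R(s)=\mathbb E\|E_s\|_F^2+s^2\sigma^2.$$
The function $\mathcal R$ is continuous and unbounded, and $\mathcal R(0)=o(1)$. Choose $s_*$ with $\mathcal R(s_*)=2m/d$, and set
$$\omega(u)=\int\frac{u\;\mathrm{sc}(dx)}{u+2-x},\qquad\Omega(M)=\sum_{j\le k}\omega\big((\mu_j(M)-2)_+\big),\qquad m_*=m-d\,\mathbb E\,\Omega(M_{s_*}).$$
The function $\omega$ takes values in $[0,1]$, so $m-kd\le m_*\le m$. It is $1$-Lipschitz because $\int(2-x)^{-1}\mathrm{sc}(dx)=1$. Finally, let
$$\beta(p)=(p/c_*)^{5/3}d^{1/3}.$$

**Proposition 6 (Full-rank SOSPs).** *With high probability:*

1. *There is no full-rank SOSP at any width $p$ with $\beta(p)\ge m_*+\epsilon m$.*
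2. *(SDP) has a unique solution $\bar X$, and its rank $r$ satisfies $|\beta(r)-m_*|<\epsilon m$.*
3. *The certificate $S\succeq0$ of $\bar X$ has kernel $\operatorname{range}\bar X$, and $\mathcal A$ is injective on the symmetric matrices supported on this subspace.*

*Proof sketch.* A full-rank SOSP corresponds to keeping the top $p$ eigenvalues of a spiked GOE matrix. The expected number of such points is small unless this operation has about $m$ degrees of freedom. Typically, the spikes contribute $m-m_*$ and the spectral edge contributes at least $\beta(p)$, with equality when $S\succeq0$. The complete proof is in Appendices A–F.

## VIII. Merit Function

Fletcher's merit function and the flow of [1] are
$$h_\gamma=f-\langle g,\lambda\rangle+\tfrac\gamma2\|g\|^2,\qquad\dot U=-\nabla h_\gamma(U).\tag{flow}$$
The function $h_\gamma$ is analytic where $\mathrm Dg$ is onto. There,
$$\nabla h_\gamma=F_\gamma-\mathrm D\lambda^*[g],\qquad F_\gamma:=SU+\gamma\,\mathrm Dg^*[g].$$
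The first term of $F_\gamma$ lies in $\ker\mathrm Dg$ and the second is orthogonal to it. Consequently, on a compact set where $\mathrm Dg$ is onto, for large $\gamma$ and along the flow of either $-\nabla h_\gamma$ or $-F_\gamma$,
$$\|\nabla h_\gamma-F_\gamma\|_F\le\tfrac12\|F_\gamma\|_F,\qquad\tfrac d{dt}\|g\|\le-c\gamma\|g\|,\qquad\tfrac d{dt}f\le C\gamma\|g\|.\tag{2}$$
These constants depend on the data and on the compact set, but not on $\gamma$.

On $\mathcal M_b$, both $\nabla h_\gamma$ and $F_\gamma$ equal the manifold gradient of $f$. At an FOSP, their derivatives therefore preserve the tangent space and act on it as the manifold Hessian. In particular, an FOSP that is not an SOSP is linearly unstable for both flows.

**Example 7 (The deterministic statement fails).** Let $d=m=p=2$, $b=(1,1)^\top$ and $A_i=w_iw_i^\top$, where $w_1=(1,0)^\top$ and $w_2=(1,1)^\top$. On $\mathcal M_b$ the matrices $A_1U$ and $A_2U$ are independent. The relaxation is tight, with value $1$, and $m<d(d+1)/2$. So the assumptions of [1] hold.

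At width one, $u_*=(1,-2)^\top$ is an isolated feasible point. By (2), it attracts a fixed neighborhood for all large $\gamma$. Since $h_\gamma(UO)=h_\gamma(U)$ for orthogonal $O$, the trajectory from $u_0z^\top$ with $\|z\|=1$ is $u(t)z^\top$, where $u(t)$ is the trajectory at width one. Hence *every* rank-deficient initialization near $[u_*,0]$ converges to a point of value $5$.

The argument in [1] applies avoidance to rank-deficient initializations. These form a null set themselves, so avoidance gives no information about them.

## IX. Main Result

The proof has three steps. The flow first reaches the feasible set, then converges to an SOSP, and finally does so at an exponential rate. We work on the events of Lemma 4 and Proposition 6.

**Lemma 8 (Capture).** *Let $\mathcal K\subset\mathcal U$ be compact. There are $R,\varepsilon_0>0$ such that $\mathrm Dg$ is onto on $\mathcal N=\{f\le R+3,\ \|g\|\le\varepsilon_0\}$ and the following holds for large $\gamma$. The trajectories of $-\nabla h_\gamma$ and $-F_\gamma$ from $\mathcal K$ eventually stay in $\mathcal N\cap\{f\le R+1\}$ and satisfy $g\to0$, uniformly over $\mathcal K$.*

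*Proof.* Let $R$ bound $f$ on the trajectories of $-\nabla G$ from $\mathcal K$, and choose $\varepsilon_0$ by compactness. These trajectories lie in a compact set on which $\mathrm Dg$ is onto. After division by $\gamma$, both vector fields converge to $-\nabla G$ near this set.

Thus, for any $\varepsilon_1<\varepsilon_0$ and all large $\gamma$, both flows bring $\mathcal K$ into $\{f\le R+\frac12,\ \|g\|\le\varepsilon_1\}$. By (2), while a trajectory remains in $\mathcal N$, the norm of $g$ decays exponentially and $f$ rises by at most $C\varepsilon_1/c$. Choose $\varepsilon_1$ so that this is at most $\frac12$. ∎

**Lemma 9 (Gradient domination).** *Let $p\ge r$ and $\bar U\bar U^\top=\bar X$. For large $\gamma$, we have $0\le h_\gamma-h_\gamma(\bar U)\le C\|\nabla h_\gamma\|_F^2$ near $\bar U$.*

*Proof.* The Hessian of $h_\gamma$ at $\bar U$ preserves the tangent space, and hence the normal space. On the normal space it is $\gamma\,\mathrm Dg^*\mathrm Dg+O(1)\succ0$. On the tangent space it is $\langle\Delta,S\Delta\rangle\ge0$.

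By Proposition 6(3), a null vector $\Delta$ has its range in that of $\bar X$ and satisfies $\Delta\bar U^\top+\bar U\Delta^\top=0$. So $\Delta$ is tangent to the orbit $\{\bar UO:O^\top O=I\}$, which consists of critical points. The Hessian is therefore positive definite transversally to this orbit, and Taylor expansion gives the claim. ∎

By Lemma 8, (flow) converges from each $U_0\in\mathcal K$ to a feasible critical point of $h_\gamma$, that is, to an FOSP. By avoidance, the limit is an SOSP for almost every $U_0$.

Now apply Proposition 6 with $\epsilon$ replaced by a small multiple of $(1-\rho)\epsilon$. Then $p\ge(1+\epsilon)r$ implies the condition in its first part. So every SOSP is rank-deficient, and is optimal by Proposition 5. Lemma 9 gives exponential decay of $h_\gamma-h_\gamma(\bar U)$, and hence of $\|\dot U\|_F$. We have proved the following.

**Theorem 10 (Main result).** *Under Assumption 2, with high probability, (SDP) has a unique solution $\bar X$, and its rank $r$ lies within a factor $1\pm\epsilon$ of $c_*m_*^{3/5}d^{-1/5}$. Moreover, simultaneously for all $(1+\epsilon)r\le p\le d$:*

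1. *$\mathcal M_b$ is a manifold on which $\mathrm Dg$ is onto, and every SOSP $\bar U$ satisfies $\bar U\bar U^\top=\bar X$.*
2. *There is an open set $\mathcal U\supset\mathcal M_b$ of full measure in $\mathbb R^{d\times p}$ with the following property. For each compact $\mathcal K\subset\mathcal U$, all sufficiently large $\gamma$ and almost every $U_0\in\mathcal K$, (flow) converges exponentially fast to a global minimizer of (factor).*

**Remark 11 (The width is optimal).** For $p<r$, no matrix $UU^\top$ solves (SDP). So the width in Theorem 10 is the smallest possible, up to the factor $1+\epsilon$, for every signal and noise level in Assumption 2.

**Remark 12 (Initialization).** If $U_0$ has any density, the probability of success over $U_0$ tends to one as $\gamma\to\infty$. It equals one for large $\gamma$ if the density is supported close to a bounded part of $\mathcal M_b$. As in Example 7, a start of rank $p-1$ follows the flow at width $p-1$. The statement of [1] is therefore recovered for almost every such start near $\mathcal M_b$, provided that $p-1\ge(1+\epsilon)r$.

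## X. Discretization

With a constant step, Algorithm 1 of [1] is the iteration $U_{j+1}=U_j-\eta F_\gamma(U_j)$.

**Theorem 13 (Convergence of the algorithm).** *In the setting of Theorem 10(2), let $\gamma$ be sufficiently large and then $\eta$ sufficiently small. For almost every $U_0\in\mathcal K$, the iterates converge linearly to a global minimizer.*

*Proof.* On $\mathcal N$ we have $h_\gamma\ge f+\gamma\|g\|^2/4-C/\gamma$, so $h_\gamma>R+2$ on its boundary. By Lemma 8, the flow of $-F_\gamma$ brings $\mathcal K$ into $\mathcal N\cap\{h_\gamma<R+2\}$ in finite time. For small $\eta$, its Euler scheme does the same.

By (2), $h_\gamma$ then decreases along each step, by at least $\eta\|F_\gamma(U_j)\|_F^2/4$. So the iterates stay in $\mathcal N$ and converge to a zero of $F_\gamma$, which is an FOSP. For small $\eta$, the iteration is a local diffeomorphism on the region visited, so avoidance applies. Theorem 10(1) gives optimality and Lemma 9 gives the rate. ∎

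## XI. Final Thoughts

We have not quantified the penalty, the step size or the rate in terms of $d$. The widths between $r$ and $(1+\epsilon)r$ remain open, as do noiseless data, large ratios $m/d^2$ and non-Gaussian operators.

## Appendix A. Counting Stationary Points

In the appendices, $c$ and $C$ depend only on $\epsilon,\rho,B$ and on constants fixed earlier. Let $p\le d$, $n=m-1$ and $N=pd-p(p-1)/2$.

A full-rank FOSP gives $X=UU^\top$ and a multiplier $\lambda=y/\theta$, with $\|y\|=1$ and $\theta>0$. Put $v=(X-X^\natural,-\sigma)$. Let $s$ be the least integer power of $1+1/n$ with $s^2\|v\|^2\ge2n/d$. Then $Y=sX$ and $Z=\mathcal A^*(y)$ satisfy
$$ZY=\theta Y,\qquad\|Y-sX^\natural\|_F^2+s^2\sigma^2=(2m+O(1))/d.\tag{3}$$

For fixed $(s,\theta)$, a *configuration* is a pair $(Y,Z)$ satisfying (3), with $Y\succeq0$ of rank $p$. We use the following notation.

- $P$ is the projector onto $\operatorname{range}Y$, and $u_1\ge\dots\ge u_p>0$ are the nonzero eigenvalues of $Y$.
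- The eigenvalues of $Z$ on $\ker P$ are $\theta-a_i$, for $i\le d-p$.
- $dY$ is volume on the rank-$p$ manifold, and $dZ$ is Lebesgue measure for the block of $Z$ on $\ker P$.
- $T$ is the tangent space of that manifold at $Y$. It has dimension $N$.
- $H$ is the manifold Hessian of $\langle\theta I-Z,\cdot\rangle$ at $Y$, restricted to $T\cap P^\perp$.

In a joint eigenbasis of $Y$ and $Z$, the matrix $H$ is diagonal. Its entries are the ratios $a_i/u_j$ and $p(p+1)/2-1$ zeros. Let $K_-$ be the number of negative entries, and define
$$\mathrm{df}=\operatorname{tr}(I+H_+)^{-1}=\sum_{i,j}\frac{u_j}{u_j+(a_i)_+}+O(p^2).\tag{4}$$
Let $\bar v$ be the projection of $v/\|v\|$ onto $T\cap P^\perp$. Let $J$ have $n$ independent rows with law $N(0,I-\bar v\bar v^\top)$. Set
$$\mathcal B(H)=\det(JJ^\top)\det(H|_{\ker J}),\qquad D=\frac1{n!}\,\mathbb E\big[\mathcal B(H)\,1\{H|_{\ker J}\succeq0\}\big].$$
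Up to sign, $\mathcal B(H)$ is the determinant of $\begin{pmatrix}H&J^\top\\J&0\end{pmatrix}$. For invertible $H$, it equals $\det H\,\det(JH^{-1}J^\top)$.

**Lemma 14 (Kac–Rice bound).** *Almost surely, every full-rank FOSP has $\ker S=\operatorname{range}P$, and $\mathcal A$ is injective on symmetric matrices $\Xi=P\Xi P$. For a Borel family $\mathcal C$ of configurations, the expected number of $X$ arising from full-rank SOSPs with configuration in $\mathcal C$ is at most*
$$d^C\sum_s\frac1{s\sigma}\int_0^\infty\mathcal I_{s,\theta}\;\theta\,d\theta,\qquad\mathcal I_{s,\theta}=\int_{\mathcal C}\varphi(Z+Y-sX^\natural)\,D\;dY\,dZ.\tag{5}$$

*Proof.* We count zeros of
$$(X,\lambda)\mapsto\big(\operatorname{Proj}_T(I-\mathcal A^*(\lambda)),\ \mathcal A(X)-b\big).$$
At each point with $\lambda\ne0$, this is a surjective affine function of the Gaussian data. Its zeros are therefore almost surely nondegenerate, and the weighted Kac–Rice formula applies [21, Ch. 6]. The intensity of zeros is the density of the field at zero times the conditional mean of the absolute Jacobian.

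Rotate $\mathbb R^m$ so that $y$ is the first basis vector. There are four factors.

- Polar coordinates for $\lambda$ give $|\mathbb S^n|\,\theta^{-m-1}d\theta$.
- The last $n$ rows of $(\mathcal A,e)$ must be orthogonal to $v$. This has density $(4\pi\|v\|^2/d)^{-n/2}$. Conditionally, their restriction to $T\cap P^\perp$ is $\sqrt{2/d}\,J$.
- The first row $(Z,e_1)$ must satisfy $ZP=\theta P$ and be orthogonal to $v$. This gives $\theta^N\sigma^{-1}\varphi(Z)\varphi_1(e_1)\,dZ$, where $\varphi_1$ is the density of $N(0,2/d)$.
- The first row restricts to $\theta P$ on $T$. So the mean Jacobian, restricted to SOSPs, is $p\theta^2(2/d)^n(s/\theta)^{N-m}\,n!\,D$.

Since $(Z,e_1)\perp v$,
$$\varphi(Z)\varphi_1(e_1)=e^{ds^2\|v\|^2/4}\,\varphi(Z+Y-sX^\natural)\,\varphi_1(e_1-s\sigma).$$
Here $ds^2\|v\|^2/4=n/2+O(1)$ and $\varphi_1\le\sqrt d$. Also $dY=s^NdX$. Stirling's formula gives $|\mathbb S^n|\,n!\,(e/2\pi n)^{n/2}=O(\sqrt n)$. Multiplying the factors yields (5).

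Nondegeneracy gives the injectivity claim, because the Hessian annihilates the matrices $P\Xi P$. The intensity of FOSPs is absolutely continuous in $dZ$, so almost surely no $a_i$ vanishes. ∎

By Lemmas 14 and 4(1), we may assume that $p(p+1)/2\le m\le N$. In particular $p>k$. Define
$$q_0=m^{3/5}d^{-1/5},\qquad q=\max(p,q_0),\qquad\delta=(q/d)^{2/3},\qquad\bar m=qd\delta.\tag{6}$$
If $p\le q_0$, then $\bar m=m$ and $\delta=\delta_0$. In general,
$$\delta=o(1),\qquad m\le\bar m,\qquad q^2=\bar m\sqrt\delta,\qquad k\le q\delta,\qquad\beta(p)=c_*^{-5/3}(p/q)^{5/3}\bar m,\tag{7}$$
where $c_*^{-5/3}=\frac25(3\pi/2)^{2/3}>1.12$.

## Appendix B. Uniform Estimates

Let $\bar\mu_i$ be the semicircle quantiles. With probability at least $1-e^{-cm}$, for all matrices $\Xi$ and unit vectors $y$,
$$\|\mathcal A(\Xi)\|\le C\sqrt{\operatorname{rank}\Xi+m/d}\;\|\Xi\|_F,\tag{8}$$
$$\sum_i\big(\mu_i(\mathcal A^*(y))-\bar\mu_i\big)^2\le d\delta^{12/5}.\tag{9}$$
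Estimate (8) is Chevet's inequality together with Gaussian concentration.

For (9), the function $\|\mu(W)-\bar\mu\|_2$ is $1$-Lipschitz. Its median is at most $1$ by eigenvalue rigidity [22], which gives $|\mu_i-\bar\mu_i|\le d^{-2/3+0.1}\min(i,d+1-i)^{-1/3}$ for all $i$, with probability tending to one. So it exceeds $\frac12\sqrt d\,\delta^{6/5}$ with probability at most $\exp(-c\bar m\delta^{-1/10})$. Take a union bound over a $\delta^2$-net of the sphere, and use (8) between net points.

**Lemma 15 (The certificate is nearly positive).** *Let $p\ge cq$. With probability at least $1-e^{-cm}$, every full-rank SOSP satisfies*
$$\theta=2+o(1),\qquad\min_ia_i\ge-C_0\delta,\qquad K_-=o(\bar m),\qquad\#\{i:1\le a_i\le6\}\ge d/2,\tag{10}$$
*for a constant $C_0\ge1$.*

*Proof.* Let $\ell=\#\{i:a_i<0\}$. The second-order condition gives $\ell p\le m$, so $\ell\le Cd\delta$. The eigenvalues of $Z$ numbered $\ell+1,\dots,\ell+p$ equal $\theta$. Hence (9) gives the first and last claims.

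*An auxiliary bound.* For symmetric $A,A'$, define
$$\Phi(A,A')=\min_{V,\Pi}\ \|(A-2I)V\|_F+\|\Pi A'V\|_F.$$
Here $V$ has $p$ orthonormal columns, and $\Pi=I-VV^\top-\Pi_1$, where $\Pi_1$ is a projector of rank at most $p/2$ with $\Pi_1V=0$. We claim that $\Phi\ge c\sqrt p$ with probability tending to one, for independent GOE arguments.

Let $L$ be the span of the top $\lfloor d/1000\rfloor$ eigenvectors of $A$. With probability tending to one, $|A-2I|\succeq cI$ on $L^\perp$ and $\|A'\|\le3$. Also, the compression of $A'$ to $L$ has norm at most $0.1$, and $\|A'x\|\ge\|x\|/2$ on $L$. These follow from the extreme singular value bounds in [23].

If the first term of $\Phi$ is a small enough multiple of $\sqrt p$, then $V$ is within $0.01\sqrt p$ of an orthonormal frame in $L$. The second term is then at least $(8^{-1/2}-0.1-0.09)\sqrt p$. This proves the claim.

The function $\Phi$ is $\sqrt2$-Lipschitz. After decreasing $c$, the failure probability is thus at most $e^{-cpd}$. Since $pd\gg m$, a net of constant mesh and (8) give
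$$\Phi(\mathcal A^*(y),\mathcal A^*(y'))\ge c\sqrt p\quad\text{for all orthonormal pairs }y,y'.\tag{11}$$

*A test direction.* Suppose that $a_i<0$, and let $w$ be the corresponding unit eigenvector. Rotate $U$ so that $U=V\operatorname{diag}(u_j/s)^{1/2}$. Let $\Pi_1$ project onto $w$ and the eigenvectors of $Z$ with eigenvalues below $-3$. By (9), its rank is $o(p)$.

Since $\theta=2+o(1)$, (11) gives $\|\Pi\mathcal A^*(y')V\|_F\ge c\sqrt p$ for unit $y'\perp y$. Also $\Pi ZV=0$. Hence $E\mapsto\mathcal A(\Pi EV^\top)$ maps onto $y^\perp$, with a right inverse of norm at most $C/\sqrt p$.

Let $z$ be the last basis vector of $\mathbb R^p$. The vector $\mathcal A(wz^\top V^\top)$ lies in $y^\perp$, and has norm at most $C\sqrt{m/d}$ by (8). So there is $E=\Pi E$ with $\|E\|_F^2\le C\delta$ such that
$$\Delta=(wz^\top+E)\operatorname{diag}(u_j)^{-1/2}$$
satisfies $\mathcal A(\Delta U^\top)=0$. Therefore
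$$0\le\langle\Delta,(\theta I-Z)\Delta\rangle\le\big(a_i+(\theta+3)\|E\|_F^2\big)/u_p,$$
which is the second claim.

The top $\ell$ eigenvalues of $Z$ now lie in an interval of length $C_0\delta$. If $\ell\ge c'd\delta$ for a fixed $c'>0$, the corresponding quantiles spread over a length of order $\delta^{2/3}$. The sum in (9) would then be at least $cd\delta^{7/3}$, a contradiction. So $\ell=o(d\delta)$, and $K_-=\ell p=o(\bar m)$. ∎

## Appendix C. The Determinant

**Lemma 16.** *Let $h$ range over the diagonal entries of $H$.*

1. *For every $\tau>0$, we have $D\le\tau^{-n}e^{(\tau-1)\mathrm{df}}\det(I+H_+)$.*
2. *Fix $\alpha\in(0,1)$. Suppose that $K_-=o(\bar m)$, and that at least $c\bar m/\delta$ entries lie in $(0,C/\delta]$. Then*
$$D\le\prod_{h\ge0}(1+h)\prod_{h<0}(1+\alpha+h)_++e^{-c'\bar m}\det(I+H_+).$$

*Proof.* The quantity $D$ is monotone in $H$. Replace the zero entries by a small positive number. Let $H^\circ$ be obtained by replacing the negative entries by this number as well. All constants below are independent of it, and we let it tend to zero at the end.

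Put $Q=J(H^\circ)^{-1}J^\top$, and let $e_\ell$ denote the $\ell$th elementary symmetric function of the eigenvalues. The principal minors of the row covariance of $J$ are at most one. So the Cauchy–Binet formula gives
$$\mathbb E\big[\mathcal B(H^\circ)\,\ell!\,e_\ell(Q^{-1})\big]=\ell!\,\det H^\circ\;\mathbb E\,e_{n-\ell}(Q)\le n!\,[\tau^{n-\ell}]\det(H^\circ+\tau I),\tag{12}$$
where brackets extract a coefficient. With $\ell=0$ we get $D\le\tau^{-n}\det(H_++\tau I)$. The first claim follows from $1+x\le e^x$.

For the second claim, let $T_0$ consist of the vectors that are orthogonal to $\bar v$ and vanish on the negative coordinates. Its codimension is at most $K_-+1$. The restriction $J_0=J|_{T_0}$ is standard Gaussian and independent of $J|_{T_0^\perp}$. Put $Q_0=J_0(H^\circ|_{T_0})^{-1}J_0^\top$, so that
$$x^\top Q_0^{-1}x=\min\{z^\top H^\circ z:\ z\in T_0,\ Jz=x\}.$$
Then $Q_0^{-1}-Q^{-1}$ is positive semidefinite, of rank $o(\bar m)$.

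We discard three events in turn. Each contributes at most $e^{-c\bar m}n!\det(I+H^\circ)$ to $\mathbb E\,\mathcal B(H^\circ)$. We use Gaussian hypercontractivity in the following form: a nonnegative polynomial $F$ of degree $j$ satisfies $\mathbb E[F1_{\mathcal E}]\le3^j\,\mathbb P(\mathcal E)^{1/2}\,\mathbb EF$.

*(a) $\|Q_0^{-1}\|>C'/\bar m$.* Restrict the minimum above to the coordinates with entries in $(0,C/\delta]$. The smallest singular value bound for Gaussian matrices shows that, for large $C'$, this event has probability at most $e^{-c\bar m/\delta}$. This suffices, because $\mathcal B(H^\circ)$ has degree $2n\le2\bar m$.

*(b) $\operatorname{tr}Q_0^{-1}>1+\alpha/2$.* Outside (a), this implies $\operatorname{tr}Q^{-1}\ge1+\alpha/3$. For $\ell=\lfloor\alpha\bar m/(12C')\rfloor$,
$$\ell!\,e_\ell(Q^{-1})\ge(\operatorname{tr}Q^{-1}-\ell\|Q^{-1}\|)^\ell\ge(1+\alpha/4)^\ell.$$
Now apply (12). If $\ell>n$, the same inequality shows that the event is empty.

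*(c) Some column $x$ of $J$ at a negative coordinate has $x^\top Q_0^{-1}x>1+\alpha$.* Condition on $J_0$ outside (a) and (b). Each such column is centered Gaussian with covariance at most $I$. By Bernstein's inequality, the event has probability at most $K_-e^{-c\bar m}$. Conditionally, $\mathcal B(H^\circ)$ has degree at most $2(K_-+1)=o(\bar m)$, which suffices.

Finally, split $H=H_1\oplus H_2$ into its positive and negative entries, and split $J=[J_1,J_2]$ accordingly. With $Q_1=J_1H_1^{-1}J_1^\top\succeq Q_0$,
$$\mathcal B(H)=\det H_1\,\det Q_1\,\det(H_2+J_2^\top Q_1^{-1}J_2).$$
The last matrix is obtained by minimizing the form $H$ on $\ker J$ over the positive coordinates. It is therefore positive semidefinite on the event defining $D$. Outside (a)–(c), Hadamard's inequality bounds its determinant by $\prod_{h<0}(1+\alpha+h)_+$. As in (12), $\mathbb E[\det H_1\det Q_1]\le n!\det(I+H_1)$. ∎

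## Appendix D. The Spectral Edge

Fix $s$ and $\theta=2+\delta t=2+o(1)$, and let $M=W+sX^\natural$. Let $\nu$ put mass $1/q$ at each point $(\mu_i(M)-2)/\delta$. Let $\nu_\infty$ have density $\pi^{-1}\sqrt{(-x)_+}$. For $z=2+\delta\zeta$, define
$$\mathsf m(z)=\tfrac1d\operatorname{tr}(M-z)^{-1},\qquad\mathsf s(\zeta)=\frac{\mathsf m(z)+z/2}{\sqrt\delta},\qquad\Lambda=1+|t|^{1/2}+|\mathsf s(t+\mathrm i)|.$$
Note that
$$\operatorname{Im}\mathsf s(\zeta)=\int\frac{\operatorname{Im}\zeta}{|x-\zeta|^2}\,\nu(dx)+\tfrac12\sqrt\delta\operatorname{Im}\zeta.$$
For a fixed constant $C_2$, let $\mathcal T$ be the event
$$\mu_p(M)\ge\theta,\qquad\mu_{p+1}(M)\le\theta+C_2\delta,\qquad\sum_{j\le p}\min(\mu_j(M)-\theta,1)\le C_2q\delta.$$

**Lemma 17.**

1. *With probability at least $1-e^{-cq^2}$, the measure $\nu$ lies in any prescribed vague neighborhood of $\nu_\infty$. If $t$ is bounded, then $\Lambda\le C$ with the same probability.*
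2. *If $p\ge cq$, then $\mathbb P(\mathcal T,\ \Lambda>C\xi^{2/3})\le Ce^{-\xi q^2}$ for all $\xi\ge1$.*

*Proof.* By interlacing, removing $sX^\natural$ changes $\nu$ by $O(\delta)$ on every interval. It changes $\mathsf s$ by $O(\delta)$ when $\operatorname{Im}\zeta\ge1$. We use $\mathcal T$ only through two consequences: $\nu$ has mass at least $c$ within distance $C$ of $t$, and mass at most $2$ above $t+C$. So we may take $M=W$.

Let $\eta=\operatorname{Im}z$, $R=(W-z)^{-1}$, $0<a\le\frac12$ and $\chi\in\{\pm1,\pm\mathrm i\}$. The field $F=a\eta^2\operatorname{Re}(\chi R)$ is $\frac12$-Lipschitz, so $W\mapsto W+F$ is injective. Change variables and use $\log\det(I+\mathrm DF)\ge\operatorname{tr}\mathrm DF-\|\mathrm DF\|_{HS}^2$ to obtain
$$\mathbb E\exp\Big(\operatorname{tr}\mathrm DF-\tfrac d2\langle W,F\rangle-\|\mathrm DF\|_{HS}^2-\tfrac d4\|F\|_F^2\Big)\le1.$$
Direct computation, with $\|R\|_F^2=d\operatorname{Im}\mathsf m/\eta$, gives
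$$\tfrac d2\langle W,F\rangle-\operatorname{tr}\mathrm DF=\tfrac12a\eta^2d^2\operatorname{Re}\big[\chi(1+z\mathsf m+\mathsf m^2+d^{-2}\operatorname{tr}R^2)\big],$$
$$\|\mathrm DF\|_{HS}^2+\tfrac d4\|F\|_F^2\le a^2\eta^2d^2(\operatorname{Im}\mathsf m+\eta/2)^2.$$
Also $d^{-2}|\operatorname{tr}R^2|\le a(\operatorname{Im}\mathsf m)^2+1/(a\eta^2d^2)$. Apply Markov's inequality and rescale. For $\xi\ge q^{-2}$, with probability at least $1-4e^{-\xi q^2}$,
$$\big|\mathsf s^2-\zeta-\tfrac14\delta\zeta^2\big|\le Ca(\operatorname{Im}\mathsf s)^2+\frac{C\xi}{a(\operatorname{Im}\zeta)^2}.\tag{13}$$

Take $a$ small and $\xi=a^2$. Since $\operatorname{Im}\mathsf s>0$, the function $\mathsf s$ is then arbitrarily close to $\sqrt\zeta$ on any prescribed finite set. The Poisson integral of $\nu_\infty$ is $\operatorname{Im}\sqrt\zeta$. Convergence of these integrals on a dense subset of $\{\operatorname{Im}\zeta>1\}$ implies vague convergence. This proves the claim about $\nu$.

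Now fix $a$ with $Ca\le\frac14$, and let $\xi\ge1$. For $\operatorname{Im}\zeta\ge1$ and $\delta\zeta=o(1)$, (13) gives $|\mathsf s|^2\le C(|\zeta|+\xi)$. This completes the first part. For the second, it remains to bound $t$ when $|t|\ge C'\xi$, with $C'$ large.

*Suppose $t\ge C'\xi$.* Take $\zeta=t+\mathrm i\xi^{1/3}$ and write $\mathsf s=x+\mathrm iy$. The real part of (13) gives $x^2\ge\frac34y^2+t/2$. The imaginary part gives $2|x|y\le\frac14y^2+C\xi^{1/3}$. Hence $|x|y\le C\xi^{1/3}$. On $\mathcal T$ we have $y\ge c\xi^{-1/3}$, so $t^{1/2}\le C\xi^{2/3}$, as required.

*Suppose $t\le-C'\xi$.* The real part of (13) gives $\operatorname{Im}\mathsf s(t/2+\mathrm i)\ge c|t|^{1/2}$. On $\mathcal T$, all of $\nu$ except a mass of $2$ is at distance at least $|t|/4$ from $t/2$. Therefore
$$\operatorname{Im}\mathsf s(t/2+\mathrm i)\le3+17|t|^{-1}\operatorname{Im}\mathsf s(t/2+\mathrm i|t|)\le C.$$
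For large $C'$, this is a contradiction. ∎

## Appendix E. Degrees of Freedom

We will use the bound $\mathbb P(\mu_1(W)>2+\delta)\le e^{-d\delta^2/4}$ from [23]. Here $d\delta^2\ge d^{1/5}$, and $\mu_{k+1}(M)\le\mu_1(W)$ by interlacing.

**Lemma 18.** *Suppose $|t|\le L$ for a constant $L$. There is a set $\mathcal G$ with $\mathbb P(W+sX^\natural\notin\mathcal G)\le e^{-cq^2}$ and the following property. Let $0\le w\le\delta$. Consider a configuration with $u_p+w+a_i>0$ for all $i$, and with $M=Z+Y+wP\in\mathcal G$.*

1. *If $p\ge cq$ and $M\in\mathcal T$, then $\mathrm{df}\ge\beta(p)-\epsilon\bar m/2$. If also $p\le q_0$, then $\mathrm{df}\ge m-m_*+\beta(p)-\epsilon m/2$.*
2. *If $p\le q_0$, $w=0$, all $a_i\ge0$ and $\mu_{k+1}(M)\le2+\delta$, then $\mathrm{df}\le m-m_*+\beta(p)+\epsilon m/2$.*

*Proof.* *The risk determines the spike contribution.* We first show, for $\delta=\delta_0$ and all $s,s'\ge0$, that
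$$|\mathbb E\,\Omega(M_s)-\mathbb E\,\Omega(M_{s'})|\le C\sqrt{(m/d)\,|\mathcal R(s)-\mathcal R(s')|}+o(m/d).\tag{14}$$
The matrix $W-E_s$ is the projection of $M_s$ onto the convex set $\{\mu_1\le2+\delta\}$. Let $s<s'$. Monotonicity of the projection gives $\langle X^\natural,E_s-E_{s'}\rangle\ge0$. Its variational inequality gives $\langle E_s+sX^\natural,E_s-E_{s'}\rangle\le0$. Together they imply
$$\|E_{s'}-E_s\|_F^2\le\|E_{s'}\|_F^2-\|E_s\|_F^2.$$
If $\mu_1(W)\le2+\delta$, then $E_{s'}-E_s$ has rank at most $3k$. By Cauchy–Schwarz, $|\mathbb E\langle W,E_{s'}-E_s\rangle|$ is thus bounded by the right side of (14).

Let $\phi(x)=(x-2-\delta)_+$. Gaussian integration by parts gives
$$\mathbb E\langle W,E_s\rangle=\frac2d\,\mathbb E\sum_{j\le i}\frac{\phi(\mu_j)-\phi(\mu_i)}{\mu_j-\mu_i}=2\,\mathbb E\,\Omega(M_s)+o(m/d),$$
where $\mu_i=\mu_i(M_s)$ and diagonal terms mean derivatives. For the last equality, note that only $j\le k$ contribute when $\mu_1(W)\le2+\delta$. Each summand is a monotone function of $\mu_i$ with values in $[0,1]$. By (9) for a single GOE matrix and interlacing, the spectral distribution function of $M_s$ is uniformly within $o(1)$ of that of $\mathrm{sc}$. The exceptional events contribute $o(1)$. This proves (14).

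*The set $\mathcal G$.* Fix a small tolerance $\kappa$. We require that $\nu$ lie in a small vague neighborhood of $\nu_\infty$, that $\Lambda\le C$, and that the spectral distribution of $M$ be within $o(1)$ of $\mathrm{sc}$. If $p\le q_0$, we also require
$$\Big|\sqrt{\|E_s\|_F^2+s^2\sigma^2}-\sqrt{\mathcal R(s)}\Big|\le\kappa\sqrt{m/d},\qquad|\Omega(M)-\mathbb E\,\Omega(M_s)|\le\kappa m/d.$$
The two random quantities here are $1$-Lipschitz and $\sqrt k$-Lipschitz in $W$. Concentration and Lemma 17 give the probability bound. Below, $\approx$ allows an error that is an arbitrarily small multiple of $\bar m$ once the tolerances are small.

*The terms $j\le k$ of (4), for $p\le q_0$.* The matrices $Y$ and $\phi(M)$ commute. Their eigenvalues differ by $O(\delta)$, and only in $O(q)$ positions. So $\|Y-\phi(M)\|_F^2=O(q\delta^2)=o(m/d)$. Now (3) gives $|\mathcal R(s)-2m/d|\le C\kappa m/d$. By (14) with $s'=s_*$, we get $d\,\Omega(M)\approx m-m_*$. By the semicircle approximation, each index $j\le k$ contributes $d\,\omega(u_j)+o(d)$ to (4). Their total is therefore $\approx m-m_*$.

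*The terms $j>k$.* In both cases of the lemma, the hypotheses prevent mass of $\nu$ from escaping to $+\infty$. Also $\nu_\infty([-x,0])=p/q$ at $x=(3\pi p/2q)^{2/3}<3$. Hence
$$d\sum_{k<j\le p}\min\big(\mu_j(M)-\mu_p(M),3\delta\big)\approx\bar m\cdot\frac4{15\pi}x^{5/2}=\beta(p).$$
We have $u_j\ge\mu_j(M)-\mu_p(M)$. By Fatou's lemma, $\sum_i(3\delta+(a_i)_+)^{-1}\ge(1-o(1))d$. These facts prove the first part.

In the second part, $\mu_{p+1}(M)\le\theta\le\mu_p(M)$, and the same calculation gives $d\sum_{j>k}u_j\approx\beta(p)$. For $a\ge0$,
$$\frac u{u+a}\le\frac{ua+\delta^2}{a^2+\delta^2}.$$
For $a<0$, the right side is at least $-u/\delta$. Sum over $a=\theta-\mu_i(M)$ and use $\mathsf m(\theta+\mathrm i\delta)=-1+O(\sqrt\delta)$. This gives $\sum_iu/(u+a_i)\le(1+o(1))du+O(q)$. Since $q^2=o(m)$, the second part follows. ∎

## Appendix F. Proof of Proposition 6

Let $\psi:[0,\infty)\to[0,\kappa\delta]$ be continuous, nondecreasing and piecewise linear, where $\kappa\le C_0+1$. Put $\psi_j=\psi(u_j)$ and $\Psi=P\psi(Y)$. Define
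$$D_\psi=\prod_{a_i\ge0,\,j}\Big(1+\frac{a_i}{u_j}\Big)\prod_{a_i<0,\,j}\Big(1+\frac{a_i+\psi_j}{u_j}\Big)_+,\qquad\Gamma_\psi=\prod_{j\le l}\Big(1+\frac{\psi_j-\psi_l}{u_j-u_l}\Big)\ge1.$$
Diagonal quotients again mean derivatives.

**Lemma 19 (Comparison with a spiked matrix).** *Let $p\ge cq$, and let $\mathcal C$ be a set of configurations satisfying (10). Then*
$$\mathcal J:=\int_{\mathcal C}\varphi(Z+Y-sX^\natural)\,e^{\kappa K_-}D_\psi\Gamma_\psi\;dY\,dZ\le e^{C\bar m}.$$
*Suppose also that $\sum_j\min(u_j,1)\le Cq\delta$ on $\mathcal C$, and that $M=Z+Y+\Psi$ lies in a set $\mathcal F$ whenever $D_\psi>0$. Then, for a suitable $C_2$, these matrices lie in $\mathcal T$, and*
$$\mathcal J\le e^{C\kappa q^2}\,\mathbb P(W+sX^\natural\in\mathcal T\cap\mathcal F)^{1/2}.$$
*The constants do not depend on $\psi$ or $\kappa$.*

*Proof.* Where $D_\psi>0$, the range of $P$ is the top eigenspace of $M$ of dimension $p$. So the map $(Y,Z)\mapsto M$ is injective there. Its differential is diagonal in the eigenbasis, and its Jacobian is
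$$\Gamma_\psi\prod_{i,j}\frac{a_i+u_j+\psi_j}{u_j}\ \ge\ \Gamma_\psi D_\psi\exp\Big(\sum_j\psi_j\sum_{a_i\ge0}\frac1{a_i+u_j+\psi_j}\Big).\tag{15}$$
By (3) and Cauchy–Schwarz,
$$\log\frac{\varphi(Z+Y-sX^\natural)}{\varphi(M-sX^\natural)}=\frac d2\langle\Psi,Z+Y-sX^\natural\rangle+\frac d4\|\Psi\|_F^2\le\frac{d\theta}2\sum_j\psi_j+C\kappa q^2.\tag{16}$$
The right side is at most $C\bar m$, which proves the first claim.

For the second claim, $M\in\mathcal T$ follows directly from the hypotheses. We show that (15) cancels the leading term of (16). For $x>0$ and real $a$,
$$\frac{1\{a\ge0\}}{a+x}\ge\frac{a-x}{a^2+\delta^2}.$$
Summing over $a=\theta-\mu_i(M)$ gives
$$\frac\theta2-\frac1d\sum_{a_i\ge0}\frac1{a_i+x}\le\sqrt\delta\,\Lambda\Big(1+\frac x\delta\Big).$$
Use this with $x=u_j+\psi_j$ when $u_j\le1$. There are at most $Cq\delta$ other indices, and for them the left side is at most $2$. The net exponent from (15) and (16) is then at most $C\kappa\Lambda q^2$.

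The negative $a_i$ correspond to eigenvalues of $M$ within $C_0\delta$ of $\theta$. So $K_-\le C\Lambda q^2$. Altogether,
$$\mathcal J\le\mathbb E\big[1_{\mathcal T\cap\mathcal F}\,e^{C\kappa\Lambda q^2}\big].$$
By Lemma 17(2), $\mathbb E[1_{\mathcal T}e^{A\Lambda q^2}]\le e^{C(A)q^2}$ for each fixed $A$. The Cauchy–Schwarz and Jensen inequalities finish the proof. ∎

We now prove the proposition. In both counts below, $1\le\theta\le C\sqrt d$ by (8)–(10). Outside an event of probability $e^{-cm}$,
$$\operatorname{tr}X\le\theta\operatorname{tr}X=\langle y,b\rangle\le d^C\sigma.$$
Hence $\sigma\le\|v\|\le d^C\sigma$. So the relevant part of (5) is at most $d^C\sup_{s,\theta}\mathcal I_{s,\theta}$.

**First part.** Let $\beta(p)\ge m_*+\epsilon m$, so that $p\ge cq$. By Lemma 15, we may restrict attention to configurations satisfying (10). For these, $\det(I+H_+)\le D_\psi$ whenever $\psi\ge C_0\delta$. We divide them into four classes, each excluding the earlier ones.

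*Class 1: $\mathrm{df}\ge C_1\bar m$.* Use Lemma 16(1) with $\tau=\frac12$, and the first bound of Lemma 19 with $\psi\equiv C_0\delta$. For large $C_1$, the contribution to $\mathcal I_{s,\theta}$ is at most $e^{-\bar m}$.

In the remaining classes, (4) and (10) give $\sum_j\min(u_j,1)\le Cq\delta$. So the second bound of Lemma 19 is available.

*Class 2: $\mathrm{df}\ge m+\epsilon\bar m/2$.* Use Lemma 16(1) with $\tau$ slightly below one, and take $\psi\equiv C_0\delta$. The contribution is at most $e^{-c\bar m+Cq^2}$.

*Class 3: at least $p/2$ of the $u_j$ are below $\delta/K$.* Take $\tau=1$ and $\psi(u)=C_0\delta+\min(Ku,\delta)$. Then $\Gamma_\psi\ge K^{p^2/8}$. The contribution is at most $K^{-p^2/8}e^{Cq^2}$, which is below $e^{-q^2}$ for a large constant $K$.

*Class 4: all other configurations.* At least $pd/4$ entries of $H$ lie in $(0,6K/\delta]$, so Lemma 16(2) applies. Its second term contributes at most $e^{-c'\bar m+Cq^2}$. Since $a_i\ge-C_0\delta$, its first term is at most $e^{\alpha K_-}D_\psi$ with $\psi\equiv\alpha C_0\delta$. We take $\alpha\le1/C_0$.

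By Lemma 17(2) with $\xi=1$, there is a constant $L$ such that $\mathbb P(\mathcal T)\le Ce^{-q^2}$ if $|t|>L$. If $|t|\le L$ and $M\in\mathcal G$, then Lemma 18(1) gives $\mathrm{df}\ge m+\epsilon\bar m/2$. For $p>q_0$, this uses $\beta(p)>1.12\,\bar m$. Such configurations were removed in Class 2, so $M\notin\mathcal G$.

In either case, Lemma 19 bounds the contribution of the first term by $e^{C\alpha q^2-cq^2}$. Here $c$ and $C$ do not depend on $\alpha$, which we now choose small.

Since $q^2=o(\bar m)$, the four classes give $\mathcal I_{s,\theta}\le e^{-cq^2}$. Also $q^2\ge d^{4/5}$. Markov's inequality and a union bound over $p$ prove the first part.

**Third part and uniqueness.** By Lemma 4, (SDP) is feasible, so it has a solution $\bar X$, of some rank $r$. Its factor of width $r$ is a full-rank SOSP. After appending a zero column it remains a minimizer, with the same multiplier. So $S\succeq0$ by Proposition 5. Lemma 14 now gives the third part. Any other solution $X$ satisfies $SX=0$, and hence equals $\bar X$ by injectivity.

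**Second part.** The first part gives $\beta(r)<m_*+\epsilon m$. For the lower bound, fix $p$ with $\beta(p)\le m_*-\epsilon m$, so that $p\le q_0$. We count configurations with all $a_i\ge0$. For these, $(Y,Z)\mapsto M=Z+Y$ is injective, with Jacobian $\det(I+H)$.

If $\mathrm{df}\le(1-\epsilon/2)m$, use Lemma 16(1) with $\tau$ slightly above one. These configurations contribute at most $e^{-cm}$.

For the others, use $D\le\det(I+H)$. Their contribution is at most the probability that $W+sX^\natural$ lies in their image. Recall that $p>k$ and $\mu_{p+1}(M)\le\theta\le\mu_p(M)$. There are three cases.

- If $t>4$, then $\mu_{k+1}(M)>2+\delta$.
- If $t<-4$, then $\nu((-4,\infty))\le1$, whereas $\nu_\infty((-4,0))=16/(3\pi)>1$.
- If $|t|\le4$, Lemma 18(2) shows that $M\notin\mathcal G$ or $\mu_{k+1}(M)>2+\delta$.

In each case, the probability is at most $e^{-cq^2}+e^{-d^{1/5}/4}$. Multiplying by $d^C$ and summing over $p$ completes the proof. ∎

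## References

[1] A. Eftekhari, "Over-parametrized matrix factorization in the presence of spurious stationary points," arXiv:2112.13269.

[2] S. Burer and R. Monteiro, "Local minima and convergence in low-rank semidefinite programming," *Math. Program.*, 2005.

[3] N. Boumal, V. Voroninski and A. Bandeira, "Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs," *Comm. Pure Appl. Math.*, 2020.

[4] D. Cifuentes, "On the Burer–Monteiro method for general semidefinite programs," arXiv:1904.07147; D. Cifuentes and A. Moitra, "Polynomial time guarantees for the Burer–Monteiro method," arXiv:1912.01745.

[5] I. Waldspurger and A. Waters, "Rank optimality for the Burer–Monteiro factorization," *SIAM J. Optim.*, 2020.

[6] L. O'Carroll, V. Srinivas and A. Vijayaraghavan, "The Burer–Monteiro SDP method can fail even above the Barvinok–Pataki bound," arXiv:2211.12389.

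[7] A. McRae and R. Zhang, "Sharp recovery and landscape guarantees for the nonconvex matrix LASSO," arXiv:2604.19381.

[8] D. Amelunxen and P. Bürgisser, "Intrinsic volumes of symmetric cones and applications in convex programming," *Math. Program.*, 2015.

[9] H. Esfandiari and M. Hajiaghayi, "Optimal rank and stability of random semidefinite programs," arXiv:2612.48601.

[10] S. Martin, G. Biroli and F. Bach, "High-dimensional analysis of gradient flow for extensive-width quadratic neural networks," arXiv:2601.10483.

[11] Y. Fyodorov, "Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices," *Phys. Rev. Lett.*, 2004; A. Auffinger, G. Ben Arous and J. Černý, "Random matrices and complexity of spin glasses," *Comm. Pure Appl. Math.*, 2013.

[12] A. Montanari and B. Saeed, "Topological trivialization in non-convex empirical risk minimization," arXiv:2602.14969.

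[13] D. Donoho, M. Gavish and A. Montanari, "The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising," *PNAS*, 2013.

[14] S. Mei, T. Misiakiewicz, A. Montanari and R. Oliveira, "Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality," *COLT*, 2017.

[15] P. Bourgade, K. Mody and M. Pain, "Optimal local law and central limit theorem for β-ensembles," *Comm. Math. Phys.*, 2022.

[16] F. Goyens, A. Eftekhari and N. Boumal, "Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian," arXiv:2204.01448.

[17] S. Vary, P. Ablin, B. Gao and P.-A. Absil, "Optimization without retraction on the random generalized Stiefel manifold," arXiv:2405.01702.

[18] L. Ding, "Growth and error bounds for overparameterized Burer–Monteiro formulations of semidefinite programs," arXiv:2612.00572.

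[19] P.-A. Absil, R. Mahony and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, 2005.

[20] J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, 2019.

[21] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[22] L. Erdős, H.-T. Yau and J. Yin, "Rigidity of eigenvalues of generalized Wigner matrices," *Adv. Math.*, 2012.

[23] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.
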